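\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{How much overshoot does finite time gossip averaging need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $m$ agents that must compute their exact average through finitely many symmetric pairwise updates. An update with weight above $1/2$ overshoots: it reverses the order of the two estimates. We ask how low the weights can be capped when edges, weights and the number of updates are chosen freely. The cap $1/2$ suffices on every connected graph except rings with $m\ge5$, and stars and paths with $m\ge3$. On these rings a cap suffices if and only if it exceeds $1/2$, and on these stars if and only if it exceeds $4-2\sqrt3$. On paths the threshold is $1-(1+o(1))\ln m/m$. If an even ring with $m\ge6$ must alternate between its two perfect matchings, with one weight per round, the threshold is exactly $1/(1+\sin(2\pi/m))$.
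\end{abstract}

\section{Introduction}

Agreeing on the average of locally stored values is a basic task in a multi-agent system. In a gossip algorithm, two neighbors at a time move their estimates toward each other by a fraction $\alpha$ of their difference. For $\alpha\le1/2$ this is a diffusion step. For $\alpha>1/2$ the estimates pass each other, and as $\alpha\to1$ the weight that an agent gives to itself vanishes. Asymptotic convergence needs no such overshoot, but the known finite time schemes use a great deal of it.

In \cite{shi} it is shown that the constant weight $1/2$ can give the exact average only if the number $m$ of agents is a power of two. In \cite{ko}, time-varying weights bring the agents to the average one after another. In \cite{hsj}, every connected undirected graph is averaged in finite time by stochastic matrices with positive diagonals, with no lower bound imposed on the diagonal entries. The shortest perfect shuffles by lazy adjacent swaps, which are also averaging schemes for a path, are classified in \cite{ah}, and all of them contain the weight $1-1/m$. Our starting point is the algorithm of Falsone, Margellos, Garatti and Prandini \cite{falsone}. It averages a ring of $m=2n$ agents in $n$ rounds by alternating between the two perfect matchings with weights $\frac12,\frac23,\dots,\frac{n-1}{n},\frac12$, so its largest weight also tends to one. The effect of the weight on the asymptotic rate of periodic gossip is examined in \cite{mangoubi}. Weights at most $1/2$ are the subject of the water transport problem \cite{hh}, where the aim is to maximize the value of one agent.

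Here we ask whether weights close to one are only the price of speed, or whether exactness itself requires them. To our knowledge this has not been determined before. For freely chosen edges and weights, the caps $a$ that allow finite time averaging are as follows.

\begin{center}
\begin{tabular}{ll}
\hline
Network & Feasible caps\\
\hline
ring, $m\ge5$ & $a>1/2$\\
star, $m\ge3$ & $a>4-2\sqrt3\approx0.536$\\
path, $m\to\infty$ & threshold $1-(1+o(1))\frac{\ln m}{m}$\\
any other connected graph & $a\ge1/2$\\
\hline
\end{tabular}
\end{center}

The last row excludes all paths with $m\ge3$. Thus rings are the only networks on which some overshoot is necessary and any overshoot is enough. We also show that, within the protocol of \cite{falsone}, weights close to one are unavoidable however many rounds are allowed. All our results concern feasibility, and we make no attempt to keep the number of updates small.

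Section~\ref{sec:setup} fixes the model and some elementary tools. Section~\ref{sec:solution} treats rings, general graphs, stars and paths in turn, and Section~\ref{sec:conclusions} lists what remains open.

\section{Problem setup}\label{sec:setup}

Let $\cG$ be a connected undirected graph on $\{1,\dots,m\}$, $m\ge2$, and let agent $i$ store one real number $x_i$. An \emph{update} of weight $\alpha\in[0,1]$ on the edge $(i,j)$ is
\begin{equation}\label{eq:update}
x_i'=(1-\alpha)x_i+\alpha x_j,\qquad x_j'=(1-\alpha)x_j+\alpha x_i ,
\end{equation}
with all other entries unchanged. A cap $a\in[0,1]$ is \emph{feasible} for $\cG$ if a single finite sequence of updates with weights in $[0,a]$ takes every initial vector to its average. Such a sequence must contain a singular update, that is, one of weight $1/2$. We therefore assume $a\ge1/2$.

Updates preserve the sum and fix the all-ones vector $\one$, so we may work with zero-sum vectors. We call such a vector \emph{erasable} if some finite sequence with weights in $[0,a]$ takes it to $0$. Multiples of erasable vectors are erasable. We write $e_i$ for the unit vectors and $t_+=\max(t,0)$.

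\begin{lem}\label{lem:one}
A cap is feasible if and only if every zero-sum vector is erasable.
\end{lem}
\begin{proof}
Necessity is clear. Conversely, suppose the updates chosen so far map the zero-sum space onto a nonzero subspace. Append a sequence that erases one nonzero vector of that subspace. The dimension drops, so at most $m-1$ repetitions suffice.
\end{proof}

We say that $x$ \emph{approaches} $y$ if $y$ is a limit of vectors reachable from $x$. This relation is transitive, by continuity. If $x$ approaches a nonzero multiple of $y$, and all zero-sum vectors near $y$ are erasable, then $x$ is erasable. Three operations will be used repeatedly.

\emph{Levelling.} Cycling through the edges of a connected set of agents with weight $1/2$ makes their values converge to their mean. Hence $x$ approaches the vector in which that set has been averaged. This device is also used in \cite{hh}.

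\emph{Interpolation.} Suppose a sequence moves a linear functional from one value to another. Multiplying all its weights by a common $t\in[0,1]$ then attains every intermediate value exactly.

\emph{Isolation.} If $\cG-i$ is connected, every nonzero zero-sum $x$ approaches a nonzero multiple of $me_i-\one$. Indeed, level a shortest path from $i$ to the support of $x$, and then level $\cG-i$.

\section{Proposed solution}\label{sec:solution}

\subsection{Ring with alternating matchings}

Let $m=2n$, and let $\sigma_0,\sigma_1$ be the permutation matrices of the two perfect matchings of the ring. In the protocol of \cite{falsone}, round $k$ applies
\begin{equation}\label{eq:round}
(1-\alpha_k)I+\alpha_k\sigma_{k\bmod2}.
\end{equation}
We first examine such products in dimension two.

\begin{lem}\label{lem:plane}
Let $\sigma_0,\sigma_1$ be reflections of a plane in lines at angle $\phi\in(0,\pi/2)$. Some finite product of the matrices \eqref{eq:round} with weights in $[0,a]$ is zero if and only if $a>a_\phi:=1/(1+\sin\phi)$.
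\end{lem}
\begin{proof}
Put $c=\cos\phi$. Use coordinates $(y_0,y_1)$ in a basis of unit normals to the two lines with inner product $-c$. A round with $\sigma_0$ fixes $y_1$ and sets
\[
y_0'=(1-2\alpha)y_0+2\alpha c\,y_1 ,
\]
and symmetrically for $\sigma_1$.

Let $s=a_\phi c<1$, so that $s^2=2a_\phi-1$. The weight $a_\phi$ maps the ratio $t=y_0/y_1\in[s,1/s]$ to
\[
2s-s^2t\in[s,2s-s^3]\subseteq[s,1/s].
\]
Both rounds therefore preserve the convex cone $\{y_0,y_1>0,\ s\le y_0/y_1\le1/s\}$, which does not contain $0$. Rounds of smaller weight are convex combinations of these with the identity, so they preserve it too.

If $a_\phi<a\le1$, then $q=2a-1>a^2c^2$. Two consecutive rounds of weight $a$ have determinant $q^2$ and trace $4a^2c^2-2q\in(-2q,2q)$. Their eigenvalues are not real, so $y_0$ takes both signs along every nonzero orbit. Interpolation gives $y_0=0$, and a round with $\sigma_1$ of weight $1/2$ then gives $y=0$. We conclude as in Lemma~\ref{lem:one}.
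\end{proof}

\begin{thm}[Alternating matchings]\label{thm:alt}
On a ring with $m=2n\ge6$ agents, finitely many rounds \eqref{eq:round} with weights in $[0,a]$ can produce the average of every initial vector if and only if
\[
a>\frac1{1+\sin(2\pi/m)} .
\]
\end{thm}
\begin{proof}
By Jordan's decomposition of two orthogonal involutions \cite{halmos}, the zero-sum space is a direct sum of lines and planes invariant under both $\sigma_0$ and $\sigma_1$. On each plane they are reflections in lines at some angle $\phi\in(0,\pi/2)$, and their product is a rotation by $2\phi$. The permutation $\sigma_0\sigma_1$ consists of two $n$-cycles. Hence each $\phi$ is a multiple of $\pi/n$, and $\phi=\pi/n$ occurs. Necessity follows from Lemma~\ref{lem:plane}.

Conversely, the lemma annihilates each plane. On each line one of the two involutions is $-1$, since only constant vectors are fixed by both, and the weight $1/2$ annihilates that line. The summands are invariant, so they can be treated one after another.
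\end{proof}

\begin{rem}[Interpretation]
The number $2a_\phi$ is Young's optimal over-relaxation parameter \cite{young}, and the eigenvalue computation above is the classical one. The smallest self-weight in \cite{falsone} is $2/m$. By Theorem~\ref{thm:alt}, no number of additional rounds can enlarge it by a factor $\pi$.
\end{rem}

\subsection{Ring with a free schedule}

If edges can be activated separately, two neighbors can keep opposite values while all other agents come close to zero. An arbitrarily small overshoot reverses the polarity of this pair, which can then cancel errors of either sign.

\begin{thm}[Rings]\label{thm:ring}
On a ring with $m\ge5$ agents, a cap $a$ is feasible if and only if $a>1/2$.
\end{thm}
\begin{proof}
{\bf Step 1:} \emph{Every nonzero zero-sum vector approaches a nonzero multiple of $e_1-e_2$.}
By isolation we may start from $me_1-\one$. Keep agent $2$ idle. Levelling the others would take $x_1$ from $m-1$ to $1/(m-1)$, so interpolation gives $x_1=1$ and $x_2=-1$. Now level $\{3,\dots,m\}$.

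{\bf Step 2:} \emph{If $a>1/2$, all zero-sum vectors near $e_1-e_2$ are erasable on the path $1,\dots,k$, for every $k\ge2$.}
The case $k=2$ is clear. Let $k\ge3$ and $\|x-(e_1-e_2)\|_\infty\le\eta$. Update $(2,3)$ with weight $t$, and then $(3,4),\dots,(k-1,k)$ with weight $1/2$. Agent $k$ ends with
\begin{equation}\label{eq:control}
A+2^{3-k}t\,(x_2-x_3),
\end{equation}
where $A$ depends only on $x_3,\dots,x_k$ and $|A|\le\eta$. If $A\ge0$, then \eqref{eq:control} vanishes for some $t\ge0$ with $t=O(\eta)$. If $A<0$, first update $(1,2)$ with weight $a$. This leaves $A$ unchanged and makes $x_2=2a-1+O(\eta)$, so again such a $t$ exists.

In both cases we obtain a vector with $x_k=0$ that lies within $O(\eta)$ of $e_1-e_2$ or of $(1-2a)(e_1-e_2)$. For small $\eta$ it is erasable by induction. Together with Step 1 and Lemma~\ref{lem:one}, this proves sufficiency.

{\bf Step 3:} \emph{The cap $1/2$ is infeasible.}
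We use a variation diminishing argument, in the spirit of \cite{msw}. The vector $(1,2,\dots,m)$ has the following two properties:
\begin{itemize}
\item the cyclic sequence $r_j=x_{j+1}-x_j$, with zeros deleted, has exactly two sign changes;
\item any three consecutive agents with equal values hold the maximum or the minimum.
\end{itemize}
We show that an update on $(i,i+1)$ with $0<\alpha\le1/2$ preserves both. By symmetry assume $x_i<x_{i+1}$.

The result is not constant, since otherwise the remaining $m-2\ge3$ agents would have shared an intermediate value. The update splits $r_i$ into the nonnegative parts $\alpha r_i$, $(1-2\alpha)r_i$, $\alpha r_i$, and merges the outer parts with $r_{i-1}$ and $r_{i+1}$. Neither operation creates sign changes, so the first property holds.

An equal triple of $x'$ that avoids $i$ and $i+1$ was extreme before and remains so. Any other equal triple contains $\{i+1,i+2\}$ or $\{i-1,i\}$. In the first case
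\[
x_i\le x_i'\le x_{i+1}'=x_{i+2}<x_{i+1}.
\]
Thus $i+1$ was a strict peak. By the first property, every other entry of $x$ is at most $\max(x_i,x_{i+2})=x_{i+2}$, so the triple holds the maximum of $x'$. In the second case it holds the minimum, symmetrically. Hence consensus is never reached.
\end{proof}

\subsection{Networks that need no overshoot}

As in \cite{ko}, we bring one agent to the average and then remove it. Outside paths, the first operation needs no overshoot.

\begin{lem}\label{lem:extend}
Suppose that $\cG$ is not a path, that $\cG-i$ is connected, and that $a$ is feasible for $\cG-i$. Then $a$ is feasible for $\cG$.
\end{lem}
\begin{proof}
Either $\cG$ is a ring or it has a spanning tree with at least three leaves. So there are two further agents $j,l$ such that $\cG-j$ and $\cG-l$ are connected. Starting from a zero-sum $x$, level $\cG-i$, $\cG-j$ and $\cG-l$ in this order. Agent $i$ ends with $-x_i/(m-1)^3$. By interpolation, a finite sequence makes its value exactly $0$. Averaging $\cG-i$ then erases $x$.
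\end{proof}

\begin{thm}[No overshoot]\label{thm:general}
The cap $1/2$ is feasible for every connected graph that is not a path, a star, or a ring with at least five agents.
\end{thm}
\begin{proof}
{\bf Step 1:} \emph{Three small graphs.}
The triangle follows from the single edge by Lemma~\ref{lem:extend}. The ring of four agents is averaged by its two perfect matchings with weight $1/2$.

Next consider the \emph{fork}, with edges $(1,3),(2,3),(3,4),(4,5)$. By isolation we may start from $(4,-1,-1,-1,-1)$. Levelling $\{1,3,4\}$, $\{4,5\}$, $\{1,3,4\}$ and $\{1,2,3\}$ in turn gives $y/54$, where
\[
y=(-4,-4,-4,21,-9).
\]
Starting from $y$, update $(3,4)$ so that $x_3=-x_1$, and average $(1,3)$. Then update $(3,4)$ so that $x_3=-x_2$, and average $(2,3)$. Averaging $(4,5)$ now gives $0$. The two weights used on $(3,4)$ are $8/25$ and $4/13$. They lie in $(0,1/2)$, so the same recipe erases every zero-sum vector near $y$.

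{\bf Step 2:} \emph{The general case.}
If $\cG$ has maximum degree two, it is a ring of three or four agents. Otherwise let $i$ have degree at least three. Since $\cG$ is connected and is not a star, some neighbor $j$ of $i$ has a neighbor $l\ne i$. According as $l$ is adjacent to $i$ or not, $\cG$ contains a triangle or a fork. Extend this subgraph to a spanning subgraph by attaching one agent at a time, and apply Lemma~\ref{lem:extend} at each step.
\end{proof}

\subsection{Stars}

\begin{thm}[Stars]\label{thm:star}
On a star with $m\ge3$ agents, a cap $a$ is feasible if and only if $a>4-2\sqrt3$.
\end{thm}
\begin{proof}
For $m=3$, sufficiency is Lemma~\ref{lem:plane} with $\phi=\pi/3$. Larger stars follow from Lemma~\ref{lem:extend}.

For necessity put $s=2-\sqrt3$, so that $s^2=4s-1$, and let all weights be at most $2s$. Let $z_j$ be the value of leaf $j$ minus that of the center. An update at leaf $i$ gives
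\[
z_i'=(1-2\alpha)z_i,\qquad z_j'=z_j-\alpha z_i\quad(j\ne i).
\]
Consider the convex cone $C=\{z: z_j\ge sz_l\ge0\text{ for all }j,l\}$. We claim that $z'\in C\cup(-C)$ implies $z\in C\cup(-C)$. Then $z=(1,0,\dots,0)$ can never reach $0$.

Let $g\in C$ have $g_i=1$ and all other entries $1/2$. If $z'=0$, then $z$ is a multiple of $g$. Otherwise $z_i'\ne0$. The normalized vectors $r=z/z_i$ and $r'=z'/z_i'\in C$ then satisfy
\[
r=2\alpha g+(1-2\alpha)r'.
\]
For $\alpha\le1/2$, convexity gives $r\in C$. For $\alpha>1/2$ we have $q=2\alpha-1\le s^2$, and $r_j=\frac12-q(r_j'-\frac12)$ for $j\ne i$. Since $s\le r_j'\le1/s$,
\[
1\ge r_j\ge\tfrac12-s^2\big(\tfrac1s-\tfrac12\big)=s .
\]
So again $r\in C$.
\end{proof}

\subsection{Paths}

Removing one link from a ring changes the answer completely.

\begin{thm}[Paths]\label{thm:path}
On a path with $m\ge3$ agents:
\begin{enumerate}
\item[(i)] the cap $1/2$ is infeasible;
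\item[(ii)] the cap $m^{-1/(m-1)}$ is feasible;
\item[(iii)] for each fixed $c>1$, the cap $m^{-c/m}$ is infeasible when $m$ is sufficiently large.
\end{enumerate}
Hence the infimum of the feasible caps is $1-(1+o(1))\ln m/m$.
\end{thm}

\begin{proof}[Proof of (i) and (ii)]
For (i), start from a strictly increasing vector. Updates of weight at most $1/2$ keep the differences $x_{j+1}-x_j$ nonnegative. An update that changes the state makes the neighboring differences positive, so two adjacent differences never vanish together.

For (ii), use induction from $m=2$, noting that $a=m^{-1/(m-1)}$ increases with $m$. Averaging $\{2,\dots,m\}$ turns a zero-sum vector into a multiple of $e_1-\one/m$. Update $(1,2),\dots,(m-1,m)$ in this order with weight $a$. The last entry becomes a multiple of $a^{m-1}-1/m=0$. Finally average $\{1,\dots,m-1\}$.
\end{proof}

In (ii), the value of an end agent is carried along the whole path and is still of order $1/m$ on arrival. For (iii) we split the state into a bulk, which obeys a minimum principle, and such travelling peaks. We show that the peaks fade both with distance and with time. From now on $1/2<a<1$, all updates have weight exactly $a$, and $H=1/(1-a)$.

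For $y\in\mathbb R^m$, let $S^y$ be the continuous function on $[0,m]$ with $S^y(0)=0$ and slope $y_j$ on $[j-1,j]$. The \emph{line} of agent $j$ is the extension of this segment,
\[
\ell_j^y(p)=S^y(j)+(p-j)y_j .
\]
An update on $(k,k+1)$ changes only $\ell_k$ and $\ell_{k+1}$. With $t=p-k\ne0$ we have $\ell_k(p)-\ell_{k+1}(p)=t(y_k-y_{k+1})$. Hence the values at $p$ satisfy
\begin{equation}\label{eq:lines}
\begin{aligned}
\ell_k'&=\ell_k+a(1+1/t)(\ell_{k+1}-\ell_k),\\
\ell_{k+1}'&=\ell_{k+1}+a(1-1/t)(\ell_k-\ell_{k+1}).
\end{aligned}
\end{equation}
These are convex combinations whenever $|t|\ge H$. Moreover, for any constant $\beta$ and $s\in(j-1,j)$ with $s\ne p$,
\begin{equation}\label{eq:deriv}
\frac{d}{ds}\,\frac{S^y(s)-\beta}{p-s}=\frac{\ell_j^y(p)-\beta}{(p-s)^2}.
\end{equation}

The next lemma controls the peaks. To \emph{clip} an entry at level $\nu>0$ means to lower it to $\nu$ if it is larger.

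\begin{lem}\label{lem:potential}
(a) Let $\pi\in\mathbb R^K$ and $d\in[0,1]^K$, with $d_j=0$ whenever $\pi_j\ge\nu$. Put
\[
V=\sum_{j\le K}(\pi_j-\nu)_+\,a^{-D_j},\qquad D_j=\sum_{l<j}d_l .
\]
Update $\pi$ on $(k,k+1)$, where $k<K$. Change $d_k,d_{k+1}$ in any way that keeps these conditions and does not increase $d_k+d_{k+1}$. Then $V$ does not increase.

(b) Let $\pi\ge0$, $\|\pi\|_1\le M$, and $\pi_j\le\nu$ for $j>i$. Apply any sequence of updates and clippings at level $\nu$. Let $f_j$ be the total amount clipped at $j$ plus the final value of $(\pi_j-\nu)_+$. Then
\[
\sum_jf_j\,a^{-(j-i)}\le Ma^{-M/\nu}.
\]
\end{lem}
\begin{proof}
(a) The terms with $j\notin\{k,k+1\}$ do not increase. After division by $a^{-D_k}$, the other two terms initially sum to at least $E=(\pi_k-\nu)_++(\pi_{k+1}-\nu)_+$. Afterwards they sum to
\[
(\pi_k'-\nu)_++(\pi_{k+1}'-\nu)_+\,a^{-d_k'} .
\]
If $\pi_k'\ge\nu$ or $\pi_{k+1}'\le\nu$, the factor $a^{-d_k'}$ can be dropped, and convexity bounds the sum by $E$. Otherwise $\pi_k'<\nu<\pi_{k+1}'$. As $a>1/2$, this forces $\pi_{k+1}<\nu$. Thus $\pi_{k+1}'-\nu\le a(\pi_k-\nu)$, and the sum is again at most $E$.

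(b) Take $d_j=(1-\pi_j/\nu)_+$, to which (a) applies by convexity. At all times $j-1-M/\nu\le D_j\le j-1$, and initially $V\le Ma^{-(i-1)}$. Clipping an amount $\xi$ at $j$ leaves $d$ unchanged and lowers $V$ by $\xi a^{-D_j}$. The bound follows.
\end{proof}

Fix $\eps\in(0,1/20]$ and set
\begin{gather*}
a=m^{-1/((1-6\eps)m)},\quad N=\lfloor\eps m\rfloor,\quad \lambda=\sqrt{\ln m}/m,\\
\theta=\eps^2/8,\quad\gamma=\eps/40,\quad\omega_j=a^{-(1-\eps)(j-4N)_+}.
\end{gather*}
Asymptotic notation refers to $m\to\infty$ with $\eps$ fixed, uniformly in the state and in the sequence of updates. We have $H=o(m)$, $H\lambda\to0$, $m\lambda\to\infty$ and $a^{-o(m)}=m^{o(1)}$. Also $a^{tm}\le m^{-t}$ for $t\ge0$. Since $(1-\eps)(1-5\eps)\ge1-6\eps$,
\begin{equation}\label{eq:omega}
\omega_j\ge m\qquad\text{for }j>m-N .
\end{equation}

Call a zero-sum vector \emph{regular} if it can be written as $b+u-v$, with $u,v\ge0$, so that
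\begin{enumerate}
\item[(R1)] $\|b\|_1\le11$, $b_j\le\lambda$ for $j>N$, and $b_j\ge-\lambda$ for $j\le m-N$;
\item[(R2)] $\ell^b_j(p)\ge\eps$ for all $j$ and all $p\in J:=[3N,m-3N]$;
\item[(R3)] $\sum_j\omega_ju_j\le m^{-\gamma}$ and $\sum_j\omega_{m+1-j}v_j\le m^{-\gamma}$.
\end{enumerate}

\begin{lem}\label{lem:renew}
Let $m$ be sufficiently large, and apply a finite sequence of updates to a regular vector. Then either the final state $x$ has $S^x(m/2)>0$, or after some positive number of these updates the state is $\theta$ times a regular vector.
\end{lem}
\begin{proof}
Apply each update to $b$, $u$ and $v$ separately. After each update, clip $b_{2N+1}$ at $\lambda$ and add the amount removed to $u_{2N+1}$. Symmetrically, raise $b_{m-2N}$ to $-\lambda$ if it is lower, and add the difference to $v_{m-2N}$. The state is still $b+u-v$, we still have $\|b\|_1\le11$, and
\begin{equation}\label{eq:middle}
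b_j\le\lambda\ \ (j>2N),\qquad b_j\ge-\lambda\ \ (j\le m-2N).
\end{equation}
Write $B=S^b$. Initially $B(m/2)\ge\eps>\theta$ by (R2). We \emph{stop} as soon as $B(m/2)\le\theta$ after an update and its clipping.

{\bf Step 1:} \emph{Little is clipped.}
Start a vector $\pi$ at $b_+$, give it the same updates, and clip $\pi_{2N+1}$ at $\lambda$. Then $b\le\pi$ at all times, so no more is removed from $b_{2N+1}$ than from $\pi_{2N+1}$. By Lemma~\ref{lem:potential}(b), the total is at most
\begin{equation}\label{eq:clipped}
11a^{N-11/\lambda}\le m^{-\eps+o(1)} .
\end{equation}
The same holds at agent $m-2N$. Hence $\|u\|_1$, $\|v\|_1$ and $B(m)$ remain $O(m^{-\gamma})$. If the sequence ends without a stop, then $S^x(m/2)\ge\theta-o(1)>0$. So assume that we stop.

The reflection $b_j\mapsto-b_{m+1-j}$ replaces $B(s)$ by $B(m-s)-B(m)$, and acts in the same way on the lines. The shift $B(m)=o(1)$ is absorbed in all the estimates below, so we may argue by left--right symmetry.

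{\bf Step 2:} \emph{The lines stay positive.}
For $p\in J$ let $\Gamma(p)=\min_j\ell_j^b(p)$. There are three kinds of event.
\begin{itemize}
\item An update with $|k-p|\ge H$ does not decrease $\Gamma(p)$, by \eqref{eq:lines}.
\item After an update with $|k-p|<H$, the two new lines differ from $B$ at $p$ by at most $2H\lambda=o(1)$. This follows from \eqref{eq:middle} and $H=o(N)$.
\item Clipping an amount $\xi$ shifts the lines of the other agents by at most $\xi$. The new line of the clipped agent is at least $N\lambda-11\to\infty$ on $J$.
\end{itemize}
With \eqref{eq:clipped}, at every moment up to the stop,
\begin{equation}\label{eq:minimum}
\Gamma(p)\ge\min\Big\{\eps,\ \min_{\text{so far}}B(p)\Big\}-o(1).
\end{equation}
One update and its clipping change $B(m/2)$ by $o(1)$. Thus $B(m/2)$ and $\Gamma(m/2)$ are always at least $\theta-o(1)$. Integrating \eqref{eq:deriv} from either end of the path, with $p=m/2$ and $\beta=\Gamma(m/2)$, gives $B(s)\ge2\theta\min(s,m-s)/m-o(1)$. Using \eqref{eq:minimum} again, we obtain at all times
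\begin{equation}\label{eq:positive}
\begin{aligned}
B&\ge2\eps\theta-o(1)\quad\text{on }[N,m-N],\\
\Gamma&\ge2\eps\theta-o(1)\quad\text{on }J.
\end{aligned}
\end{equation}

Now consider the stop. By \eqref{eq:deriv} and $\Gamma(3m/4)\ge0$, the ratio $B(s)/(3m/4-s)$ is nondecreasing on $[0,m/2]$, from $0$ to at most $4\theta/m$. On that interval, therefore, $B\le3\theta$ and $B'(s)\ge-B(s)/(3m/4-s)\ge-4\theta/m$. So $B$ has total variation at most $5\theta$ there. By symmetry, and by $\ell^b_j(3N)\ge0$,
\begin{equation}\label{eq:stop}
\begin{gathered}
\|b\|_1\le10\theta+o(1),\qquad B(N)\le3\theta+o(1),\\
b_j\le11/N\quad\text{for }j>4N .
\end{gathered}
\end{equation}

{\bf Step 3:} \emph{Peaks in the interior have faded by the stop.}
Put $\nu=\theta\lambda/12$, and let $\pi^i$ be the image of $e_i$ under all the updates up to the stop. We claim that for every $i$
\begin{equation}\label{eq:fade}
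\sum_{N<j\le m-N}(\pi^i_j-\nu)_+\le m^{-\eps/32+o(1)} .
\end{equation}
By symmetry let $i\le(m+1)/2$. Put $K=\lfloor3m/5\rfloor$ and $P=4m/5\in J$. Let $\pi$ start at $e_i$ and follow the updates, with $\pi_{K+1}$ clipped at $\nu$ after each of them. Then $\pi_j\le\nu$ for $j>K$. By Lemma~\ref{lem:potential}(b), $\|\pi^i-\pi\|_1\le m^{-1/10+o(1)}$ at the stop. It is therefore enough to prove \eqref{eq:fade} for $\pi$.

For $j\le K$ define
\begin{gather*}
w_j=\ell_j^{b+\theta\pi}(P),\qquad d_j=\mu_j(1-w_j/\eps)_+,\\
\mu_j=\frac{(m/5)^2}{(P-j)(P-j+1)}\in\Big[\frac1{16},1\Big].
\end{gather*}
By \eqref{eq:positive}, $w_j\ge\theta\pi_jm/5\ge0$. Thus $d_j\in[0,1]$. Since $m\nu\to\infty$, also $d_j=0$ when $\pi_j\ge\nu$. Form $V$ as in Lemma~\ref{lem:potential}(a). Initially $V\le m^{o(1)}$ by (R2). It evolves as follows.
\begin{itemize}
\item For an update with $k<K$ we have $t=P-k\ge H$ and $\mu_k(1+1/t)=\mu_{k+1}(1-1/t)$. By \eqref{eq:lines} and convexity, $d_k+d_{k+1}$ does not increase, so neither does $V$.
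\item An update with $k=K$ changes no $D_j$ with $j\le K$. It does not increase $(\pi_K-\nu)_+$, because $\pi_{K+1}\le\nu$.
\item Updates and clippings confined to agents beyond $K$ leave $V$ unchanged.
\item Clipping $\xi$ from $b_{2N+1}$ leaves $d_{2N+1}=0$ and raises each $D_j$ by at most $m\xi/\eps$. By \eqref{eq:clipped}, all such clippings together multiply $V$ by at most $m^{o(1)}$.
\end{itemize}
Hence $V\le m^{o(1)}$ at the stop. At that time, \eqref{eq:deriv} and \eqref{eq:stop} give
\[
\sum_{l\le N}\mu_lw_l=\Big(\frac m5\Big)^2\frac{S^{b+\theta\pi}(N)}{P-N}\le\frac{\theta m}4 ,
\]
because $S^{b+\theta\pi}(N)\le4\theta+o(1)$ and $P-N\ge3m/4$. For $N<j\le K$ it follows that
\[
D_j\ge\frac N{16}-\frac{\theta m}{4\eps}\ge\frac{\eps m}{32}-1 .
\]
Together with the bound on $V$, this proves \eqref{eq:fade}.

{\bf Step 4:} \emph{Faded peaks are returned to the bulk.}
At the stop, $u$ is a nonnegative combination of images $\pi$ of unit vectors. The \emph{old} terms are the vectors $\pi^i$, with the initial values $u_i$ as coefficients. The \emph{new} terms started at $i=2N+1$, where $\omega_i=1$, and their total coefficient is bounded by \eqref{eq:clipped}. Let $\hat u$ be the same combination of the vectors $(\pi-\nu\one)_+$. Then
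\[
0\le u_j-\hat u_j\le\nu\|u\|_1=o(1/m).
\]
For a term that started at $i$, Lemma~\ref{lem:potential}(b) and $\|\pi\|_1=1$ give
\begin{equation}\label{eq:distance}
\sum_j(\pi_j-\nu)_+\,a^{-(j-i)_+}\le m^{o(1)} .
\end{equation}
Since $\omega_j\le\omega_ia^{-(1-\eps)(j-i)_+}$, we get $\sum_j\omega_j\hat u_j\le m^{-\gamma+o(1)}$. By \eqref{eq:omega}, $\hat u_j=o(1/m)$ for $j>m-N$.

For the old terms, H\"older's inequality combines \eqref{eq:fade} and \eqref{eq:distance} into
\[
\sum_{N<j\le m-N}\omega_j(\pi_j^i-\nu)_+\le\omega_i\,m^{-\eps^2/32+o(1)} .
\]
Let $u'$ equal $\hat u$ for $N<j\le m-N$ and be zero elsewhere. Then
\[
\sum_j\omega_ju_j'\le m^{-\gamma-\eps^2/32+o(1)}+m^{-\eps+o(1)}=o(m^{-\gamma}).
\]
The remainder $u-u'$ is nonnegative, has sum $o(1)$, and has entries $o(1/m)$ for $j>N$. All its lines are therefore at least $-o(1)$ on $J$. Add $u-u'$ to $b$, replace $u$ by $u'$, and treat $v$ symmetrically. The bounds \eqref{eq:positive} and $\|b\|_1\le10\theta+o(1)$ persist.

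{\bf Step 5:} \emph{Rescaling.}
Clip $b_j$ at $\theta\lambda$ for all $j>N$, adding the amounts to $u$. Symmetrically, enforce $b_j\ge-\theta\lambda$ for $j\le m-N$, adding the amounts to $v$. It suffices to examine the first operation.

By \eqref{eq:stop} and Step 4, it affects only agents $j\le4N$, where $\omega_j=1$. Let $b^0$ denote the initial bulk. Before Step 4 we had $b\le\sum_i(b^0_i)_+\pi^i$, since entries of $b$ were only ever raised to the negative value $-\lambda$. Step 4 added at most $o(1/m)\le\nu$ to each $b_j$ with $j>N$. As $\theta\lambda=12\nu$ and $\|b^0\|_1\le11$, \eqref{eq:fade} bounds the total amount clipped by $m^{-\eps/32+o(1)}=o(m^{-\gamma})$.

Consequently $B$ and the lines of unclipped agents move by $o(1)$. The line of a clipped agent $j$ acquires a smaller, still positive, slope. For $p\le j-1$ its value falls by at most $o(1)$. For $p\ge j-1$ its value is at least $B(j-1)\ge2\eps\theta-o(1)$. Thus all lines are at least $2\eps\theta-o(1)$ on $J$, and $(b,u,v)/\theta$ satisfies (R1)--(R3) for large $m$.
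\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}(iii)]
Choose $\eps$ with $1/(1-6\eps)\le c$, so that $m^{-c/m}\le a$. Give the first $\lfloor m/2\rfloor$ agents the value $2/m$, the last $\lfloor m/2\rfloor$ the value $-2/m$, and the middle agent, if there is one, the value $0$. For large $m$ this vector is regular, with $u=v=0$. By Lemma~\ref{lem:renew} and induction on the length, $S^x(m/2)>0$ after every finite sequence of updates of weight $a$.

An update of weight $\alpha\le a$ is a convex combination of the identity and the update of weight $a$. Hence $S^x(m/2)>0$ also after every sequence with weights in $[0,a]$, and the vector is not erasable.
\end{proof}

\begin{rem}[Shuffling]
Read an update as a swap of two adjacent cards, performed independently with probability $\alpha$. The construction in (ii) is an instance of the sweeping scheme of \cite{ah}. It places a uniformly random card last and then shuffles the others, so it generates a uniform permutation. Conversely, every perfect shuffle is an averaging scheme. The infimum of the largest swap probability, over perfect shuffles by adjacent swaps of any length, is therefore $1-(1+o(1))\ln m/m$. For shuffles of minimum length that probability is $1-1/m$ \cite{ah}.
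\end{rem}

\section{Conclusions}\label{sec:conclusions}

With symmetric pairwise updates and a free schedule, finite time averaging requires overshoot only on rings with at least five agents and on stars and paths with at least three. We found the feasible caps exactly for rings and stars, and to first order in $1-a$ for paths. The weights close to one in \cite{falsone} are forced by the alternating protocol with a common weight per round, and can be avoided on the same ring with a free schedule.

Two questions remain. We do not know whether $m^{-1/(m-1)}$ is the exact threshold for long paths; by Theorem~\ref{thm:star}, it is not for $m=3$. We also do not know how many updates a ring needs under a fixed cap $a\in(1/2,1)$.

\end{document}
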